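# Learning Gradients from a Sample Size Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the gradient of a regression function on $\mathbb R^n$ can be learned from a number of samples that does not depend on $n$. We make the usual regularity assumptions of kernel gradient learning. The input distribution is unknown, satisfies a logarithmic Sobolev inequality, and has a log-density with bounded Hessian. The error from $m$ samples is then at most $Cm^{-1/4}$, where $C$ depends neither on $n$ nor on the kernel. No sparsity is assumed, and the exponent is optimal.

The reason is a rigidity property of gradients. For every $N$-dimensional function space $V$, one space of dimension at most $2N^2$ approximates all centered gradients as well as the $nN$-dimensional space $V^n$ does, up to a constant factor. For a known input distribution we also find the best dimension-free exponent for the centered gradient under general source conditions.

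*Keywords:* gradient learning, variable selection, curse of dimensionality, minimax rates, reproducing kernel Hilbert spaces

*MSC:* 62G08, 68T05, 41A46

## 1. Introduction and Learning Algorithm

Mukherjee and Zhou [14] introduced gradient learning for data with many more variables than samples. One estimates the gradient of the regression function and ranks the $n$ variables by the norms of the partial derivatives. The standing hypothesis is that all these derivatives lie in one reproducing kernel Hilbert space (RKHS). For sample size $m$, the rates in [4, 14] are $O(m^{-\theta})$ with $\theta$ of order $1/n$. In [13], $n$ is replaced by the dimension of a manifold carrying the data.

Guo [5] sought rates that are free of the dimension, like those of kernel regression [16]. Theorem 2 of [5] states an exponent bounded away from zero, with a constant depending on $n$. That statement cannot hold for the algorithm used there. Its bandwidth is at most $m^{-b}$ times the least distance between sample points, with $b>0$. With high probability every off-diagonal weight is therefore at most a power of $m$ times $\exp(-m^{2b}/2)$, and the output tends to zero. The proof treats this random bandwidth as deterministic. We take the question and the regularity assumptions from [5], but use none of its results.

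Later work has mostly changed the hypothesis. If the regression function itself lies in the range of the integral operator of a differentiable kernel, differentiating kernel ridge regression gives the rate $m^{-1/6}$ for each partial derivative [7, 12]. Sparse gradients are studied in [19]. For multi-index models, [20, 21] recover the relevant subspace from gradient outer products, with sample sizes that grow with $n$.

A dimension-free exponent would not by itself explain learning from few samples, since a bound such as $(n/m)^\theta$ is empty when $n>m$. The factor $n$ also looks unavoidable: if each partial derivative needs $N$ coefficients, the gradient seems to need $nN$. We show that this count is wrong. Because mixed derivatives commute, only $O(N^2)$ coefficients are free apart from the mean of the gradient, and this remains true for approximate representations. The mean is in turn controlled by the boundedness of the outputs. To our knowledge, this gives the first bound under the hypotheses of gradient learning in which $n$ does not appear at all.

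Let $X=\mathbb R^n$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$, normalized so that $\int K(x,x)\,d\rho_X\le1$. The operator
$$L_Kg=\int g(x)K_x\,d\rho_X(x),\qquad K_x=K(x,\cdot),$$
then has trace at most one. We write $\|\cdot\|_\rho$ and $\|\cdot\|_K$ for the norms of $L^2=L^2_{\rho_X}$ and $\mathcal H_K$. Operators act on vector fields componentwise, and squared norms are summed over components. For vectors and tensors, $|\cdot|$ is the Euclidean norm of the entries.

The algorithm uses only $K$ and the bound $M$ in Theorem 1. We describe it for $M=1$; in general, divide the outputs by $M$ and multiply the result by $M$. Split an i.i.d. sample of size $2m$ into $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and further inputs $x_1',\dots,x_m'$. Put
$$\eta=m^{-7/8},\quad N=\lceil m^{1/4}\rceil,\quad \hat A=\eta I+\frac1m\sum_{i=1}^m\langle\cdot,K_{x_i'}\rangle_KK_{x_i'},\quad d(f)=\|\hat A^{1/2}\nabla f\|_K. \tag{1.1}$$

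*Step 1 (candidates).* Let $\mathcal F$ consist of the $f\in C^3$ with $\nabla f\in\mathcal H_K^n$ and $|f|,|D^2f|,|D^3f|\le1$. Fix a sequence in $\mathcal F$ that starts with $0$ and is dense for the seminorm $\|\nabla f\|_K$. Go through it, keeping $f$ if
$$\|\hat A^{-1/2}\nabla f\|_K\le2\quad\text{and}\quad d(f-f')>m^{-3/8}\ \text{ for every $f'$ kept earlier.}$$
If infinitely many functions are kept, output zero. Otherwise let $\mathcal N$ consist of the functions $f+j/m$, with $f$ kept and $j$ an integer, $|j|\le2m$.

*Step 2 (weights).* Let $\mathcal W$ be the set of positive semidefinite $m\times m$ matrices with $\operatorname{tr}W\le N^2$ and $\|W\|\le N$. Identify a function with its values at $x_1,\dots,x_m$, and put $\|g\|_W^2=\frac1mg^T(I+W)g$. Choose $\hat W\in\mathcal W$ minimizing
$$\Theta(W)=\max_{f,f'\in\mathcal N}\frac{d(f-f')^2}{\|f-f'\|_W^2+m^{-1/2}}.$$

*Step 3 (least squares).* Output $\nabla f^{\mathbf z}$, where
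$$f^{\mathbf z}=\arg\min_{f\in\mathcal N}\|y-f\|_{\hat W}. \tag{1.2}$$

The matrix $\hat W$ takes the place of the Gaussian weights of [5, 14]. Optimizing weights on the observed inputs, and analyzing them by comparison with ideal weights, is an idea from minimax linear estimation; see [8].

## 2. Main Results

We need a condition on the inputs whose parameter does not deteriorate as $n$ grows.

**Definition 1.** *The measure $\rho_X$ is regular with parameter $c\ge1$ if it has a smooth density $e^{-U}$ with $-I\preceq D^2U\preceq I$ and satisfies the logarithmic Sobolev inequality*
$$\operatorname{Ent}(g^2):=\int g^2\log\frac{g^2}{\|g\|_\rho^2}\,d\rho_X\le2c\|\nabla g\|_\rho^2 .$$

Examples are Gaussian measures with any mean and any covariance between $I$ and $cI$, and more generally all measures with $I/c\preceq D^2U\preceq I$. Products of regular measures are regular with the same parameter. Regularity implies the Poincaré inequality with constant $c$; see [1, Chapter 5]. We write $\bar g=\int g\,d\rho_X$ and $g^\circ=g-\bar g$.

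**Theorem 1.** *Let $\rho_X$ be regular with parameter $c$, and let $K(x,x)\le1$ for all $x$. Suppose that $|y|\le M$ almost surely, that $f_\rho\in C^3$ with $|D^2f_\rho|,|D^3f_\rho|\le M$, and that $\nabla f_\rho=L_Kv$ with $\|v\|_\rho\le M$. Then for all $m,n\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\nabla f^{\mathbf z}-\nabla f_\rho\|_\rho\le C_1Mm^{-1/4},$$
*where $C_1$ depends only on $c$ and $\delta$.*

The assumptions on $K$, $y$ and $f_\rho$ are those of [5], including condition (5.1) there. The squared error is summed over all $n$ partial derivatives. In particular, the vector of ranking scores $(\|\partial_jf^{\mathbf z}\|_\rho)_{j\le n}$ is within $C_1Mm^{-1/4}$ of the true one in Euclidean norm.

When $\rho_X$ is known, an explicit linear estimator is available. It allows unbounded kernels and other degrees of regularity. Let $\mathcal L=-\Delta+\nabla U\cdot\nabla$, a nonnegative self-adjoint operator on $L^2$.

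**Theorem 2.** *Let $\rho_X$ be regular with parameter $c$, and let $r\ge1/2$ and $0<s\le1$. Suppose that $|y|\le M$, that $\nabla f_\rho=L_K^rv$ with $\|v\|_\rho\le M$, and that $\|\mathcal L^s\nabla f_\rho\|_\rho\le M$. Put*
$$\theta=\Big(2+\frac1r+\frac1{\min\{r,s\}}\Big)^{-1}.$$
*The estimator $g^{\mathbf z}$ in (4.1), with $N=\lceil m^{\theta/r}\rceil$ and $t=m^{-\theta/s}$, satisfies*
$$\mathbb E\|g^{\mathbf z}-(\nabla f_\rho)^\circ\|_\rho^2\le C_2M^2m^{-2\theta},$$
*where $C_2$ depends only on $c$.*

Neither exponent can be improved.

**Theorem 3.** *Let $\rho_X$ be the standard Gaussian measure and fix $r,s$ as above. There is $C_3>0$ such that the following hold for all large $m$ and all estimators based on $m$ samples.*

(a) *If $n\ge2$, there is a kernel with $K(x,x)\le1$ such that each estimator misses $\nabla f_\rho$ by at least $C_3Mm^{-1/4}$, with probability at least $1/2$, for some $\rho$ as in Theorem 1.*

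(b) *If $n\ge\sqrt m$, there is a kernel such that each estimator misses $(\nabla f_\rho)^\circ$ by at least $C_3Mm^{-\theta}$, with probability at least $1/2$, for some $\rho$ as in Theorem 2.*

For $r<s$, uniformity in $n$ changes the exponent. Take $r=1/2$, which is the hypothesis $\nabla f_\rho\in\mathcal H_K^n$, and $s=1$. Lemmas 3 and 7 give $m^{-1/5}$ in each fixed dimension, but the best rate valid in all dimensions is $m^{-1/6}$.

The upper bounds rest on the following fact, which involves neither kernels nor samples. Here $H^1$ is the space of functions in $L^2$ with weak gradient in $(L^2)^n$, and distances are taken in $\|\cdot\|_\rho$.

**Theorem 4.** *Let $\rho_X$ be regular with parameter $c$, and let $V\subset L^2$ have dimension at most $N$. There is a space $V'\subset(L^2)^n$ of dimension at most $2N^2$ such that*
$$\operatorname{dist}\big((\nabla f)^\circ,V'\big)\le\sqrt{15c}\,\operatorname{dist}(\nabla f,V^n)\qquad\text{for all }f\in H^1 .$$

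The order $N^2$ is attained by the quadratic forms in $N$ variables. When the right side is zero, bounds of this order are classical, in the form of Cartan's inequality for prolongations [10]. Theorem 4 is a stable version, with a constant independent of $n$ and no smoothness required of $V$.

**Remark.** The results have three limitations.

1. Algorithm (1.2) establishes a sample size. We do not claim that it is computationally efficient.
2. For a particular kernel and function, the source norm $\|v\|_\rho$ may grow with $n$, just as in kernel regression.
3. Definition 1 replaces the compact domain of [5], and some such change is necessary. For the uniform measure on $[-1,1]^n$ and $K\equiv1$, the $n$ coordinate functions satisfy all the other hypotheses of Theorem 1. By Fano's inequality, distinguishing them takes order $\log n$ samples.

From now on $\rho_X$ is regular, and $C$ denotes constants depending only on $c$.

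## 3. Structure of Gradient Fields

Write $\nabla^*u=\nabla U\cdot u-\operatorname{div}u$, so that $\mathcal L=\nabla^*\nabla$. Smooth compactly supported functions are dense in $H^1$ and form a core for $\mathcal L$ [1, Section 3.2]. Integrating by parts twice gives, for $u\in(H^1)^n$,
$$\|\nabla^*u\|_\rho^2=\sum_{i,j}\langle\partial_iu_j,\partial_ju_i\rangle_\rho+\int u^T(D^2U)u\,d\rho_X\le\|Du\|_\rho^2+\|u\|_\rho^2=:\|u\|_{H^1}^2. \tag{3.1}$$
Consequently the domain of $\mathcal L$ consists of the $g\in H^1$ with $\nabla g\in(H^1)^n$, and on it
$$\big|\,\|\mathcal Lg\|_\rho^2-\|D^2g\|_\rho^2\,\big|\le\|\nabla g\|_\rho^2. \tag{3.2}$$

To use the symmetry of second derivatives for rough functions, we work with the Riesz transforms $R_i=(I+\mathcal L)^{-1/2}\partial_i$. The lower bound below adapts the argument of Barthe and Klartag [2, Proposition 10].

**Lemma 1.** *The $R_i$ extend to bounded operators on $L^2$. The seminorm $\|g\|_*^2=\sum_i\|R_ig\|_\rho^2$ satisfies*
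$$\|g\|_*^2\le\|g^\circ\|_\rho^2\le3c\|g\|_*^2 .$$
*Moreover, $R_i\partial_jf=R_j\partial_if$ for $f\in H^1$.*

**Proof.** For $g\in H^1$, duality gives
$$\|g\|_*=\sup_{\|u\|_{H^1}\le1}\langle\nabla g,u\rangle_\rho=\sup_{\|u\|_{H^1}\le1}\langle g^\circ,\nabla^*u\rangle_\rho .$$
The first inequality follows from (3.1). For the second, test with $u=\nabla\mathcal L^{-1}g^\circ$, for which $\nabla^*u=g^\circ$. The Poincaré inequality gives $\|u\|_\rho^2\le c\|g^\circ\|_\rho^2$. By (3.2), $\|u\|_{H^1}^2\le(1+2c)\|g^\circ\|_\rho^2\le3c\|g^\circ\|_\rho^2$. Both inequalities extend to $L^2$ by density. The last identity is clear for smooth compactly supported $f$ and extends by density too. □

Let $\langle\cdot,\cdot\rangle_*$ be the corresponding semi-inner product. On vector fields define the symmetric form
$$S(u,w)=\sum_{i,j}\langle R_iu_j,R_jw_i\rangle_\rho .$$
By the Cauchy–Schwarz inequality and Lemma 1,
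$$|S(u,w)|\le\|u\|_*\|w\|_*,\qquad S(\nabla f,w)=\langle\nabla f,w\rangle_* . \tag{3.3}$$
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For scalar functions $\phi,\chi$ we have $S(\phi e_i,\chi e_j)=\langle R_j\phi,R_i\chi\rangle_\rho$. This $n\times n$ matrix is a product of two operators with Hilbert–Schmidt norms $\|\phi\|_*$ and $\|\chi\|_*$. Its trace norm therefore satisfies
$$\big\|\big(S(\phi e_i,\chi e_j)\big)_{i,j}\big\|_{\rm tr}\le\|\phi\|_*\|\chi\|_* . \tag{3.4}$$
This is where the dimension disappears. The two forms in (3.3) agree on gradients, yet the matrix $(\langle\phi e_i,\phi e_j\rangle_*)_{i,j}$ has trace $n\|\phi\|_*^2$.

Let $\dim V\le N$ and $V^\circ=\{\phi^\circ:\phi\in V\}$. Let $\Pi u$ be the $*$-orthogonal projection of $u^\circ$ onto $(V^\circ)^n$; it acts componentwise. Define $Q:(L^2)^n\to(V^\circ)^n$ by
$$\langle Qu,w\rangle_*=S(\Pi u,w)\qquad\text{for all }w\in(V^\circ)^n .$$

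**Lemma 2.** *For $u\in(L^2)^n$, $\phi\in L^2$ and $f\in H^1$:*

(i) $\|Qu\|_*\le\|u\|_*$;

(ii) $\sum_j\|Q(\phi e_j)\|_*^2\le N\|\phi\|_*^2$;

(iii) $\|Q\nabla f-\Pi\nabla f\|_*\le\|\nabla f-\Pi\nabla f\|_*\le\operatorname{dist}(\nabla f,V^n)$.

**Proof.** Part (i) follows from (3.3). Let $\{\chi_k\}$ be a $*$-orthonormal basis of $V^\circ$. The sum in (ii) is $\sum_k\sum_{i,j}S((\Pi\phi)e_j,\chi_ke_i)^2$, and by (3.4) each $k$ contributes at most $\|\phi\|_*^2$.

For $u=\nabla f$ and $w\in(V^\circ)^n$, (3.3) gives $\langle\Pi u-Qu,w\rangle_*=S(u-\Pi u,w)$. This proves the first inequality in (iii). The second follows from Lemma 1. □

**Proof of Theorem 4.** On $(V^\circ)^n$ the operator $Q$ is $*$-self-adjoint. In the basis $\{\chi_ke_j\}$ it has at most $N^2$ blocks of size $n\times n$. Each block has trace norm at most one, by (3.4). So the span $V'$ of the eigenvectors with eigenvalue above $1/2$ has dimension at most $2N^2$.

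Let $u=\nabla f$. The $*$-distance from $\Pi u$ to $V'$ is at most $2\|(I-Q)\Pi u\|_*$. Since $Q\Pi=Q$, Lemma 2(iii) and Pythagoras' theorem bound the squared $*$-distance from $u^\circ$ to $V'$ by $5\operatorname{dist}(u,V^n)^2$. Now apply Lemma 1. □

For Gaussian inputs there is a sharp inequality at every order. It is not needed for the learning rates, but it shows that the excess of $N^2$ over $N$ comes from polynomials of low degree.

**Theorem 5.** *Let $\rho_X$ be the standard Gaussian measure and $l\ge1$. Let $T_l$ be the projection onto the orthogonal complement of the polynomials of degree less than $l$. If $f_1,\dots,f_p\in H^1$ have gradients orthonormal in $\mathcal H_K^n$, then*
$$\sum_{a=1}^p\|T_l\nabla f_a\|_\rho^{2+2/l}\le1 .$$
*With any smaller exponent there is no bound independent of $n$.*

**Proof.** Let $h_\alpha$ be the normalized Hermite polynomials. Define $J_\alpha:\mathcal H_K\to(\mathbb R^n)^{\otimes l}$ by
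$$J_\alpha g=\Big(\frac{|\alpha|!}{(|\alpha|+l)!}\Big)^{1/2}\int h_\alpha D^lg\,d\rho_X,$$
where $|\alpha|$ is the degree and the derivatives are moved onto $h_\alpha$ by parts. The Hermite expansion gives $\sum_\alpha|J_\alpha g|^2=\|T_lg\|_\rho^2$. So $A_\alpha=J_\alpha J_\alpha^*$ satisfies $\sum_\alpha\operatorname{tr}A_\alpha\le\operatorname{tr}L_K\le1$.

Let $B_\alpha$ be the restriction of $I\otimes J_\alpha$ to the span of the $\nabla f_a$. Then $B_\alpha B_\alpha^*\preceq I\otimes A_\alpha$, and the range of $B_\alpha$ consists of symmetric tensors. Conjugating by permutations gives $B_\alpha B_\alpha^*\preceq A_\alpha^{(i)}$ for $1\le i\le l+1$, where $A^{(i)}$ acts as $A$ on all factors but the $i$th.

Carlen and Lieb [3, Theorem 1.4] proved that, for positive definite $A$,
$$\operatorname{tr}\exp\Big(\frac1l\sum_{i=1}^{l+1}\log A^{(i)}\Big)\le(\operatorname{tr}A)^{1+1/l}.$$
Apply this to $A_\alpha+\epsilon I$, use the operator monotonicity of the logarithm, and let $\epsilon\to0$. We find that $B_\alpha^*B_\alpha$ has Schatten $(1+1/l)$-norm at most $\operatorname{tr}A_\alpha$. Hence $\sum_\alpha B_\alpha^*B_\alpha$ has such norm at most one. Its diagonal entries are $\|T_l\nabla f_a\|_\rho^2$, and the inequality follows.

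For sharpness, let $L_K$ be $\binom nl^{-1}$ times the projection onto the multilinear monomials of degree $l$. Take for $f_a$ the $\binom n{l+1}$ multilinear monomials of degree $l+1$, normalized. Each has $\|T_l\nabla f_a\|_\rho^2=\binom nl^{-1}$. □

## 4. Sample Error

This section proves two estimates. Lemma 3 bounds the variance of the linear estimator, and Lemma 4 bounds the complexity of the candidate set.

Let $\lambda_k>0$ and $\phi_k$ be the nonzero eigenvalues and the orthonormal eigenfunctions of $L_K$. Since $\rho_X$ has full support, $\{\sqrt{\lambda_k}\phi_k\}$ is an orthonormal basis of $\mathcal H_K$. From now on
$$V=\operatorname{span}\{\phi_k:\lambda_k>1/N\},$$
so that $\dim V\le N$. Let $\pi_V$ be the $L^2$ projection onto $V$, and let $P_t=e^{-t\mathcal L}$. For $0<t\le1$ define
$$\psi(x)=\sum_{\lambda_k>1/N}\sum_{j=1}^n\nabla^*(e_jP_t\phi_k)(x)\;Q(\phi_ke_j)\in(L^2)^n,\qquad g^{\mathbf z}=\frac1m\sum_{i=1}^my_i\psi(x_i). \tag{4.1}$$
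Thus we estimate up to $nN$ coefficients by integration by parts, as in average derivative estimation [6], and then apply $Q$.

**Lemma 3.**

(i) $\int\|\psi(x)\|_\rho^2\,d\rho_X\le CN(\min\{n,N\}+1/t)$.

(ii) $\int\langle\psi(x),u\rangle_\rho^2\,d\rho_X\le C\|u\|_\rho^2/t$ *for every $u\in(L^2)^n$.*

(iii) *If $K(x,x)\le1$ and $t=1/N$, then $\|\psi(x)\|_\rho\le CN$ outside a set of measure at most $e^{-N}$.*

**Proof.** We have $U(x-\xi)\le U(x)-\xi\cdot\nabla U(x)+|\xi|^2/2$. Integrating $e^{-U(x-\xi)}$ gives $\int e^{\xi\cdot\nabla U}d\rho_X\le e^{|\xi|^2/2}$.

Fix $\phi\in V$ with $\|\phi\|_\rho=1$. By Lemma 2, the map $A:\xi\mapsto Q(\phi\xi)$ has operator norm at most $1$ and squared Hilbert–Schmidt norm at most $N$, for the $*$-norm on its range. With $G$ a standard Gaussian vector in that range,
$$\int e^{\|A\nabla U\|_*^2/4}d\rho_X=\mathbb E\int e^{A^*G\cdot\nabla U/\sqrt2}d\rho_X\le\mathbb Ee^{|A^*G|^2/4}=\det(I-\tfrac12AA^*)^{-1/2}\le e^{N/2}.$$
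Put $Z(x)=\sup\{\|Q(\phi\,\nabla U(x))\|_*:\phi\in V,\ \|\phi\|_\rho\le1\}$. It is at most twice the maximum over a $\frac12$-net of the unit sphere with at most $5^N$ points. Hence
$$\int e^{Z^2/16}d\rho_X\le5^Ne^{N/2}\le e^{3N}. \tag{4.2}$$
Splitting $\nabla^*$ into its two terms and using Lemmas 1 and 2, we get
$$\|\psi(x)\|_\rho^2\le6c\sum_{\lambda_k>1/N}\Big(Z(x)^2\,(P_t\phi_k)(x)^2+|\nabla P_t\phi_k(x)|^2\Big). \tag{4.3}$$

(i) The spectral theorem gives $\|\nabla P_tg\|_\rho^2\le\|g\|_\rho^2/t$. Apply the entropy inequality $\int g^2Y\le\operatorname{Ent}(g^2)+\|g\|_\rho^2\log\int e^Y$ with $g=P_t\phi_k$ and $Y=Z^2/16$. It yields
$$\int Z^2(P_t\phi_k)^2d\rho_X\le16(2c/t+3N).$$
With (4.3), this proves the bound $CN(N+1/t)$. The bound $CN(n+1/t)$ follows from Lemma 2(i), because the identity in (3.1) gives $\sum_j\|\nabla^*(e_jg)\|_\rho^2\le\|\nabla g\|_\rho^2+n\|g\|_\rho^2$.

(ii) We have $\langle\psi(x),u\rangle_\rho=\nabla^*(P_t\pi_VQ^*u)(x)$, where the $L^2$ adjoint $Q^*$ has norm at most $\sqrt{3c}$. Apply (3.1).

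(iii) Now $\sum_{\lambda_k>1/N}\phi_k(x)^2\le NK(x,x)\le N$. Jensen's inequality gives $(P_tg)^2\le P_t(g^2)$. Since $D^2U\succeq-I$, the reverse local Poincaré inequality [1, Theorem 4.7.2] gives $(1-e^{-2t})|\nabla P_tg|^2\le P_t(g^2)$. So (4.3) is at most $C(NZ^2+N^2)$. By (4.2), the set $\{Z^2>64N\}$ has measure at most $e^{-N}$. □

For $0<\eta\le1$ put $q(u)=\|(L_K+\eta I)^{-1/2}u\|_K$. Let $\varepsilon_i$ be independent random signs.

**Lemma 4.** *Let $K(x,x)\le1$. Let $\mathcal N$ be a finite set of $C^1$ functions with $|f|\le3$ and $q(\nabla f)\le3$, and suppose that $\eta\log(2|\mathcal N|)\le1$.*

(i) $\mathbb E\max_{f\in\mathcal N}\big|\sum_{i=1}^m\varepsilon_if(x_i)\big|\le C\sqrt m$.

(ii) *If $\|\nabla f-\nabla f'\|_\rho\ge\epsilon$ for distinct $f,f'\in\mathcal N$, then $\log|\mathcal N|\le C\epsilon^{-2}$.*

The proof needs two facts about regular measures. The first uses the semigroup argument of Otto and Villani [15].

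**Lemma 5.** *If $g_1,\dots,g_J\in H^1$ have mean zero and $|\nabla g_j|\le F$ for all $j$, then*
$$\int\max_jg_j\,d\rho_X\le\sqrt{2c\log J}\,\|F\|_\rho .$$

**Proof.** It suffices to bound $\sum_j\langle g_j,p_j\rangle_\rho$ for measurable $p_j$ that sum to one and are bounded away from zero. Put
$$H(t)=\sum_j\operatorname{Ent}(P_tp_j),\qquad \mathcal I(t)=-H'(t)=\sum_j\int\frac{|\nabla P_tp_j|^2}{P_tp_j}\,d\rho_X .$$
Then $H(0)\le\log J$. The logarithmic Sobolev inequality gives $H\le c\,\mathcal I/2$, so that $\sqrt{\mathcal I}\le-(\sqrt{2cH})'$. Since $\sum_jP_tp_j=1$, the Cauchy–Schwarz inequality gives
$$\sum_j\langle g_j,p_j\rangle_\rho=\int_0^\infty\sum_j\langle\nabla g_j,\nabla P_tp_j\rangle_\rho\,dt\le\|F\|_\rho\int_0^\infty\sqrt{\mathcal I}\,dt\le\|F\|_\rho\sqrt{2cH(0)}.\qquad□$$

**Lemma 6.** *Let $x\sim\rho_X$ have mean $\bar x$, and let $G$ be a standard Gaussian vector. Every seminorm $h$ on $\mathbb R^n$ satisfies $\mathbb Eh(G)\le4\,\mathbb Eh(x-\bar x)$.*

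**Proof.** Take $x$ and $G$ independent. Let $H$ be smooth and convex, with bounded first and second derivatives. Integration by parts in $x$ and $G$ gives, for $0\le\tau\le\pi/2$,
$$\frac d{d\tau}\mathbb EH\big(\nabla U(x)\cos\tau+G\sin\tau\big)=\sin\tau\cos\tau\;\mathbb E\operatorname{tr}\big(D^2H\,(I-D^2U)\big)\ge0 .$$
Mollifying $h$, we obtain $\mathbb Eh(\nabla U(x))\le\mathbb Eh(G)$.

Let $X_t$ be the stationary solution of $dX_t=-\nabla U(X_t)dt+\sqrt2\,dB_t$. The vector
$$\sqrt2B_{1/2}=X_{1/2}-X_0+\int_0^{1/2}\nabla U(X_t)\,dt$$
is standard Gaussian. Hence $\mathbb Eh(G)\le2\,\mathbb Eh(x-\bar x)+\frac12\mathbb Eh(G)$. □

**Proof of Lemma 4.** We split each function into an affine part, a part in an ellipsoid of bounded trace, and a small remainder.

*The ellipsoid.* Let $\mathcal G$ be the space of gradients in $\mathcal H_K^n$, with norm $q$. It is a Hilbert space, because convergence in $q$ implies uniform convergence. Put $b_k=\sqrt{\lambda_k(\lambda_k+\eta)}$. Each $u\in\mathcal G$ has an expansion
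$$u=\sum_kb_k\phi_k\xi_k,\qquad \xi_k\in\mathbb R^n,\qquad q(u)^2=\sum_k|\xi_k|^2 .$$
Write $u=u'+u''$, where $u'$ collects the terms with $\lambda_k>\eta$. Then $\|u''\|_\rho^2\le2\eta^2q(u)^2$.

By (3.3), the symmetric form $\langle\cdot,\cdot\rangle_*-S$ vanishes when one argument is $u$. It therefore takes the same value at $(u',u')$ as at $(u'',u'')$, and this value is at most $2\|u''\|_\rho^2$. Lemma 1 now gives
$$\|u^\circ\|_\rho^2\le6c\big(\|u'\|_*^2+\|u''\|_*^2\big)\le6c\,S(u',u')+36c\,\eta^2q(u)^2 .$$
By (3.4), the form $u\mapsto S(u',u')$ has trace norm at most $(\sum_{\lambda_k>\eta}b_k)^2\le2$.

Let $\{u_a\}$ be the $q$-orthonormal eigenvectors of the compact form $\|u^\circ\|_\rho^2$ on $\mathcal G$ whose eigenvalues exceed $72c\eta^2$. Let $\mathcal G_1$ be their span and $\mathcal G_2$ its orthogonal complement. Then $\|u_a^\circ\|_\rho^2\le12c\,S(u_a',u_a')$, and so
$$\sum_a\|u_a^\circ\|_\rho^2\le24c,\qquad\|w^\circ\|_\rho^2\le72c\,\eta^2q(w)^2\quad(w\in\mathcal G_2). \tag{4.4}$$

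*The remainder.* Give the scalar space $\mathcal H_K$ the Hilbert norm $[g]^2=\eta^{-2}\|g^\circ\|_\rho^2+q(g)^2$. If $\bar g=0$, splitting the expansion of $g$ at $\lambda_k=\eta$ shows that
$$\sup|g|^2\le\|g\|_K^2\le2\eta[g]^2 .$$
Let $\zeta$ be a unit normal, in this norm, to the subspace of functions with mean zero. If that subspace is everything, let $\zeta=0$. Then $\|\zeta^\circ\|_\rho\le\eta$.

Let $w\in\mathcal G_2$ with $q(w)\le3$. By (4.4), $\sum_j[w_j]^2\le C$. Decomposing each $w_j$ orthogonally into a multiple of $\zeta$ and a function of mean zero, we get
$$|w^\circ(x)|\le F(x):=C\big(|\zeta^\circ(x)|+\sqrt\eta\big),\qquad\|F\|_\rho\le C\sqrt\eta . \tag{4.5}$$
The function $F$ does not depend on $w$.

*The affine part.* For $f\in\mathcal N$ write $\nabla f=u_f+w_f$ with $u_f\in\mathcal G_1$ and $w_f\in\mathcal G_2$. Let $\beta_f$ be the mean of $\nabla f$. Then
$$f=\bar f+\beta_f\cdot(x-\bar x)+g_f+h_f, \tag{4.6}$$
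where $g_f$ and $h_f$ have mean zero and gradients $u_f^\circ$ and $w_f^\circ$. Put $Z_p(g)=p^{-1/2}\sum_{i\le p}\varepsilon_ig(x_i)$. We claim that, for every $p\ge1$,
$$\mathbb E\max_f|Z_p(g_f)|+\mathbb E\max_f|Z_p(h_f)|\le C. \tag{4.7}$$
For the first term, expand $u_f$ in the basis $\{u_a\}$. The Cauchy–Schwarz and Poincaré inequalities give the bound $3(c\sum_a\|u_a^\circ\|_\rho^2)^{1/2}\le C$. For the second, fix the signs and apply Lemma 5 to $\rho_X^{\otimes p}$ and the functions $\pm Z_p(h_f)$. Their gradients are bounded by $(p^{-1}\sum_iF(x_i)^2)^{1/2}$. The resulting bound is $C\sqrt{\eta\log(2|\mathcal N|)}\le C$.

Take $p=1$. Since $|f-\bar f|\le6$, (4.6) and (4.7) give $\mathbb E\max_f|\beta_f\cdot(x-\bar x)|\le C$. By Lemma 6,
$$\mathbb E\max_f|\beta_f\cdot G|\le C. \tag{4.8}$$

*Conclusion.* By Herbst's argument [1, Section 5.4], the vector $Y=m^{-1/2}\sum_i\varepsilon_i(x_i-\bar x)$ satisfies $\mathbb Ee^{\xi\cdot Y}\le e^{c|\xi|^2/2}$. For such a vector, Talagrand's comparison theorem [18, Section 8.6] states that $\mathbb E\max_{\beta\in T}\beta\cdot Y\le C\,\mathbb E\max_{\beta\in T}\beta\cdot G$ for every finite $T\subset\mathbb R^n$. Taking $T=\{\pm\beta_f\}$ and using (4.6)–(4.8), we obtain (i).

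For (ii), let $\Xi$ be the isonormal Gaussian process on $(L^2)^n$, and write $\nabla f=\beta_f+u_f^\circ+w_f^\circ$. By (4.8) and (4.4),
$$\mathbb E\max_f\Xi(\nabla f)\le C+3\sqrt{24c}+C\eta\sqrt{\log|\mathcal N|}\le C .$$
Sudakov's inequality [18, Section 7.4] bounds the left side below by an absolute multiple of $\epsilon\sqrt{\log|\mathcal N|}$. □

## 5. Approximation Error

We first bound the bias of (4.1).

**Lemma 7.** *For $f\in H^1$ and $0<s\le1$,*
$$\Big\|\int f\psi\,d\rho_X-(\nabla f)^\circ\Big\|_\rho\le C\big(\operatorname{dist}(\nabla f,V^n)+t^s\|\mathcal L^s\nabla f\|_\rho\big).$$

**Proof.** Let $u=\nabla f$. Integration by parts gives $\int f\psi\,d\rho_X=Q\pi_VP_tu$. By Lemma 2,
$$\|Q\pi_VP_tu-u\|_*\le\|\pi_VP_tu-u\|_\rho+\|Qu-u\|_*\le\|P_tu-u\|_\rho+3\operatorname{dist}(u,V^n).$$
Now use Lemma 1 and the inequality $1-e^{-\tau}\le\tau^s$ for $\tau\ge0$. □

When $\rho_X$ is unknown, $\psi$ cannot be computed. It still shows that Step 2 has a good solution. Below, $C_\delta$ denotes constants depending only on $c$ and $\delta$.

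**Lemma 8.** *Take $N$ and $\eta$ from (1.1). Let $K$ and $\mathcal N$ be as in Lemma 4, and suppose that each $f\in\mathcal N$ is $C^3$ with $|D^2f|,|D^3f|\le1$. With confidence $1-\delta$, there is $W\in\mathcal W$ such that*
$$\|\nabla g\|_\rho^2\le C_\delta\big(\|g\|_W^2+m^{-1/2}\big)\qquad\text{for all }g\in\mathcal N-\mathcal N .$$

**Proof.** Take $t=1/N$ and $g\in\mathcal N-\mathcal N$. Since $q(\nabla g)\le6$ and $\eta\le2/N$, we have $\operatorname{dist}(\nabla g,V^n)\le C/N$. By (3.2), $\|\mathcal L\nabla g\|_\rho\le C$. Applying (3.1) to constant fields shows that the mean of $\nabla g$ has length at most $\|g\|_\rho$.

Let $\tilde\psi$ be $\psi$ set to zero on the exceptional set of Lemma 3(iii). By Lemma 3(i), this changes $\int g\psi\,d\rho_X$ by at most $CNe^{-N/2}\le C/N$. Lemma 7 therefore gives
$$\|\nabla g\|_\rho\le\|g\|_\rho+\Big\|\int g\tilde\psi\,d\rho_X\Big\|_\rho+\frac CN . \tag{5.1}$$

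Consider the classes $\mathcal N-\mathcal N$ and $\{N^{-1}\langle\tilde\psi(\cdot),u\rangle_\rho:\|u\|_\rho\le1\}$. Both are uniformly bounded by $C$. For both, the expected supremum of the absolute Rademacher sum is at most $C\sqrt m$: by Lemma 4 for the first, and by the Cauchy–Schwarz inequality for the second. The same then holds for products of two members, by the identity $4ab=(a+b)^2-(a-b)^2$ and the contraction principle [11, Theorem 4.12].

By symmetrization and Markov's inequality, with confidence $1-\delta/2$ every $g\in\mathcal N-\mathcal N$ satisfies
$$\|g\|_\rho^2\le\frac1m\sum_ig(x_i)^2+\frac{C_\delta}{\sqrt m},\qquad\Big\|\frac1m\sum_ig(x_i)\tilde\psi(x_i)-\int g\tilde\psi\,d\rho_X\Big\|_\rho\le\frac{C_\delta N}{\sqrt m}. \tag{5.2}$$

Let $W_0=\big(\frac1m\langle\tilde\psi(x_i),\tilde\psi(x_j)\rangle_\rho\big)_{i,j}$. Then
$$\frac1mg^TW_0g=\Big\|\frac1m\sum_ig(x_i)\tilde\psi(x_i)\Big\|_\rho^2,\qquad\operatorname{tr}W_0\le CN^2 .$$
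Also, $W_0$ has the same norm as the operator $\frac1m\sum_i\tilde\psi(x_i)\otimes\tilde\psi(x_i)$. The mean of this operator has norm at most $CN$, by Lemma 3(ii). Its expected Hilbert–Schmidt distance from its mean is at most $CN^2/\sqrt m\le C$. So $\|W_0\|\le C_\delta N$ with confidence $1-\delta/2$.

Hence $W=W_0/C_\delta$ lies in $\mathcal W$ for a large enough $C_\delta$. The claim follows from (5.1) and (5.2), since $1/N$ and $N/\sqrt m$ are at most $2m^{-1/4}$. □

## 6. Proofs of the Main Results

**Proof of Theorem 1.** By scaling, let $M=1$. Since $\hat A\preceq2I$, the output always has $\|\nabla f^{\mathbf z}\|_\rho\le\|\nabla f^{\mathbf z}\|_K\le3$. We may therefore assume that $m$ exceeds a threshold depending on $c$ and $\delta$.

*The empirical operator.* We use the following Bernstein inequality [9, Theorem 4]. Let $Y_i$ be i.i.d. centered symmetric matrices with $\|Y_i\|\le b$, $\|\mathbb EY_i^2\|\le b$ and $\operatorname{tr}\mathbb EY_i^2\le b^2$. Then
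$$\operatorname{Prob}\Big\{\Big\|\frac1m\sum_iY_i\Big\|>\sqrt{\frac{2b\tau}m}+\frac{b\tau}{3m}\Big\}\le\frac{2b\tau}{e^\tau-\tau-1}.$$
It extends to operators on a separable Hilbert space through finite-dimensional compressions.

Apply it to the centered operators $\chi_i\otimes\chi_i-\mathbb E\chi_i\otimes\chi_i$, where $\chi_i=(L_K+\eta I)^{-1/2}K_{x_i'}$. We have $\|\chi_i\|_K^2\le1/\eta$ and $\mathbb E\chi_i\otimes\chi_i\preceq I$, so $b=1/\eta$ is admissible. Take $\tau=m\eta/16=m^{1/8}/16$. For large $m$ we obtain, with confidence $1-\delta/3$,
$$\tfrac12(L_K+\eta I)\preceq\hat A\preceq2(L_K+\eta I). \tag{6.1}$$
Fix $x_1',\dots,x_m'$ for which this holds.

*The candidates.* By (6.1), every kept function has $q(\nabla f)\le3$. Also $q(\nabla f_\rho)\le1$, so $\|\hat A^{-1/2}\nabla f_\rho\|_K\le\sqrt2<2$. Whenever $q(\nabla g)\le6$, we have $\|\nabla g\|_K^2\le72$, and hence
$$\tfrac12\|\nabla g\|_\rho^2\le d(g)^2\le2\|\nabla g\|_\rho^2+144\eta. \tag{6.2}$$
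For large $m$ the kept gradients are thus $\frac12m^{-3/8}$-separated in $\|\cdot\|_\rho$.

By Lemma 4(ii), any set of at most $\lfloor e^{1/\eta}/2\rfloor$ kept functions has at most $\exp(Cm^{3/4})$ elements. For large $m$ the second number is smaller than the first. So at most $\exp(Cm^{3/4})$ functions are kept in all, and $\mathcal N$ satisfies the hypotheses of Lemmas 4 and 8.

Since $f_\rho\in\mathcal F$ and the sequence in Step 1 is dense, some kept function is within $d$-distance $2m^{-3/8}$ of $f_\rho$. By (6.2) and the Poincaré inequality, one of its translates $f^*\in\mathcal N$ satisfies
$$\|f^*-f_\rho\|_\rho+\|\nabla f^*-\nabla f_\rho\|_\rho\le Cm^{-3/8}. \tag{6.3}$$

*The least squares step.* Put $g=f^{\mathbf z}-f^*$ and $\xi_i=y_i-f_\rho(x_i)$. The inequality $\|y-f^{\mathbf z}\|_{\hat W}\le\|y-f^*\|_{\hat W}$ gives
$$\|g\|_{\hat W}^2\le\frac2m\xi^Tg+2\Big(\big(\tfrac1m\xi^T\hat W\xi\big)^{1/2}+\|f_\rho-f^*\|_{\hat W}\Big)\|g\|_{\hat W},$$
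and therefore
$$\|g\|_{\hat W}^2\le\frac8m\max_{f\in\mathcal N}|\xi^Tf|+\frac8m\xi^T\hat W\xi+8\|f_\rho-f^*\|_{\hat W}^2 .$$
The matrix $\hat W$ depends only on the inputs. Given the inputs, the $\xi_i$ are independent, centered and bounded by $2$. We bound the expectations of the three terms.

- The first is at most $Cm^{-1/2}$, by symmetrization, contraction and Lemma 4(i).
- The second is at most $CN^2/m$, since $\operatorname{tr}\hat W\le N^2$.
- The third is at most $C(1+N)m^{-3/4}$, by (6.3) and $\|\hat W\|\le N$.

Each is at most $Cm^{-1/2}$. So $\|g\|_{\hat W}^2\le C_\delta m^{-1/2}$ with confidence $1-\delta/3$.

By Lemma 8 and (6.2), $\Theta(\hat W)\le C_\delta$ with confidence $1-\delta/3$. On both events,
$$\|\nabla g\|_\rho^2\le2d(g)^2\le2\Theta(\hat W)\big(\|g\|_{\hat W}^2+m^{-1/2}\big)\le C_\delta m^{-1/2}.$$
Together with (6.3), this proves the theorem. □

**Proof of Theorem 2.** The source condition gives $\operatorname{dist}(\nabla f_\rho,V^n)\le MN^{-r}$. Lemma 7 bounds the bias and Lemma 3(i) bounds the variance, so
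$$\mathbb E\|g^{\mathbf z}-(\nabla f_\rho)^\circ\|_\rho^2\le CM^2\Big(N^{-2r}+t^{2s}+\frac{N(\min\{n,N\}+1/t)}m\Big).$$
For the stated $N$ and $t$, each term in the parentheses is at most $Cm^{-2\theta}$. □

**Proof of Theorem 3.** Let $M=1$. In this proof constants may depend on $r$ and $s$, and $a>0$ is a small constant.

To a function $f$ with $|f|\le1$, associate outputs $y=\pm1$ with conditional mean $f$. The Kullback–Leibler divergence of $m$ samples from the model $f=0$ is at most $m\|f\|_\rho^2$.

By Hoeffding's inequality and greedy selection, any half of $\{\pm1\}^D$ contains at least $e^{D/8}/2$ points at mutual Hamming distance at least $D/4$. Suppose that $D$ is large and that admissible functions $f_\sigma$, indexed by such a half, satisfy
$$m\|f_\sigma\|_\rho^2\le D/40. \tag{6.4}$$
Fano's inequality then shows that any estimator errs, with probability at least $1/2$ for some selected $\sigma$, by at least half the least distance between the selected targets. We construct three such families.

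*Local bumps.* This is the classical construction [17], with a suitable kernel. All functions depend on the first two coordinates. Let $h=1/\lceil m^{1/8}\rceil$ and $D=h^{-2}$. Choose disjoint discs of radius $h$ in $[0,2]^2$, with centers $z_1,\dots,z_D$. Let $\varphi\ne0$ be smooth, radial and supported in the open unit disc, with $|\varphi|,|\nabla\varphi|\le1$. Put
$$f_\sigma=ah^3\sum_k\sigma_k\varphi\Big(\frac{x-z_k}h\Big),\qquad g_{kj}(x)=(\partial_j\varphi)\Big(\frac{x-z_k}h\Big),\qquad K(x,u)=\sum_{k,j}g_{kj}(x)g_{kj}(u).$$
Then $K(x,x)\le1$ and $|f_\sigma|,|D^2f_\sigma|,|D^3f_\sigma|\le Ca$.

The $g_{kj}$ are orthogonal for planar Lebesgue measure, with common squared norm $\gamma h^2$, where $\gamma$ depends only on $\varphi$. If $p$ is the planar Gaussian density, it follows that $\nabla f_\sigma=L_Kv$ with $v=\nabla f_\sigma/(\gamma h^2p)$, and $\|v\|_\rho\le Ca$. Condition (6.4) holds because $ma^2h^6\le a^2D$. The selected gradients are separated by a multiple of $ah^2\ge am^{-1/4}/4$. This proves (a).

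*Oscillations.* Let $\theta_1=(2+1/r+1/s)^{-1}$, and put
$$D=\lceil m^{\theta_1/r}\rceil,\qquad\omega=m^{\theta_1/(2s)},\qquad\epsilon=am^{-\theta_1}.$$
For large $m$ we have $D\le\sqrt m\le n$. Define
$$f_\sigma=\frac\epsilon{\omega\sqrt D}\sum_{k=1}^D\sigma_k\big(\cos(\omega x^k)-e^{-\omega^2/2}\big).$$
Let $L_K$ be $1/D$ times the projection onto the span of the functions $\sin(\omega x^k)$, $k\le D$.

Then $\|L_K^{-r}\nabla f_\sigma\|_\rho\le\epsilon D^r\le Ca$ and $|f_\sigma|\le2\epsilon\sqrt D\le Ca$. Since $\|\mathcal L\sin(\omega x^k)\|_\rho\le2\omega^2$, interpolation gives $\|\mathcal L^s\nabla f_\sigma\|_\rho\le2\epsilon\omega^{2s}=2a$. Condition (6.4) holds because $m\|f_\sigma\|_\rho^2\le m\epsilon^2/\omega^2\le a^2D$. The gradients have mean zero, and the selected ones are separated by a multiple of $\epsilon$.

*Quadratic forms.* Let $k=\lceil m^{1/(2r+2)}\rceil$, $D=k^2$ and $\epsilon=ak^{-r}$. For large $m$ we have $2k\le n$. Write the first $2k$ coordinates as $(u,w)\in\mathbb R^k\times\mathbb R^k$. At least half of the $k\times k$ sign matrices $\sigma$ have operator norm at most $C\sqrt k$ [18, Section 4.4]. For these put
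$$p_\sigma=\frac\epsilon k\,u^T\sigma w,\qquad f_\sigma=\chi p_\sigma,\qquad\chi=\chi_0\Big(\frac{|u|^2+|w|^2}k\Big),$$
where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,4]$, and vanishes on $[5,\infty)$. Then $|f_\sigma|\le C\epsilon\sqrt k\le Ca$.

The set $\{\chi\ne1\}$ has measure at most $(2/e)^k$. The derivatives of $f_\sigma-p_\sigma$ up to order three have $L^4$ norms at most $\epsilon$ times a polynomial in $k$. By Hölder's inequality, their $L^2$ norms are at most $C\epsilon e^{-k/20}$. Hence (3.2) gives $\|\mathcal L^s\nabla f_\sigma\|_\rho\le C\epsilon$.

Let $V_1$ be the span of the $2k$ coordinates. Let $V_2$ be spanned by $V_1$ and the first partial derivatives of the functions $\chi u_iw_j$, of which at most $2k^3$ are nonzero. Define $K$ by
$$L_K=\frac1{4k}\pi_{V_1}+\frac1{4k^3}(\pi_{V_2}-\pi_{V_1}).$$
Its trace is at most one, and
$$\|L_K^{-r}\nabla f_\sigma\|_\rho\le(4k)^r\sqrt2\,\epsilon+(4k^3)^rC\epsilon e^{-k/20}\le Ca .$$
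Condition (6.4) holds because $m\|f_\sigma\|_\rho^2\le m\epsilon^2\le a^2D$. The functions $f_\sigma$ are even, so their gradients have mean zero. Distinct selected matrices satisfy $\|\nabla p_\sigma-\nabla p_{\sigma'}\|_\rho^2\ge2\epsilon^2$, so for large $m$ the gradients $\nabla f_\sigma$ are $\epsilon$-separated.

The last two families give lower bounds with exponents $\theta_1$ and $r/(2r+2)$. The smaller of these is $\theta$, which proves (b). □
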